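# On the unsolvable vectors of copositive tensor complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the solution cone of the homogeneous *tensor complementarity problem* (TCP) of a tensor that is copositive on a proper cone $K$. The TCP is known to be solvable for every $q$ in the interior of $S^*$, and on all of $S^*$ under a closedness assumption. We study the *gap*, the set of unsolvable vectors in $S^*$, without that assumption. When $S$ consists of finitely many rays, we prove that each connected component of the gap lies in one facet of $S^*$. Our main result is a converse. Let $K$ be polyhedral, for instance the nonnegative orthant, and let $S\subseteq K$ be any finite union of rays that spans the space. Then every semialgebraic cone that is closed in $\mathbb R^n\setminus\{0\}$, misses $K^*$ and has the facet property is exactly the gap of a copositive tensor with homogeneous solution cone $S$. The tensor has the same dimension $n$, but its order may be large and it need not be symmetric. For a single interior ray, every semialgebraic cone of nonzero vectors in the boundary of $S^*$ is a gap. Finally, an algebraic sign obstruction shows that neither closedness nor the spanning condition can be omitted from the converse.

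## 1 Introduction

A basic existence theorem for the *linear complementarity problem* goes back to Lemke. If a matrix is copositive and $S$ is the solution cone of its homogeneous problem, then the problem is solvable for every $q$ in the dual cone $S^*$ [3, Theorem 3.8.6].

Part of this theorem carries over to the *tensor complementarity problem* (TCP). A result of Gowda and Pang [6, Theorem 2] gives solvability for $q\in\operatorname{int}S^*$. Yu, Ling and He [11, Theorem 4.1] reached all of $S^*$ by assuming that the complementary cones of the tensor are closed. Gowda [5, Theorem 7.1] did the same for copositive polynomial maps whose set of solvable vectors is closed. He also gave a tensor, not a copositive one, for which that set is not closed [5, Example 3]. The later copositive existence theorems of Gowda and Sossa [7] and Hieu [8, Theorem 4.1] treat variational inequalities, and they keep the interior condition.

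These results say nothing about the boundary of $S^*$ when closedness fails, and they suggest three questions. i) Does copositivity alone force any solvability on the boundary? ii) Which subsets of the boundary can be the set of unsolvable vectors? iii) Does the polynomial nature of a TCP impose restrictions of its own?

We address these questions for tensors whose cone $S$ consists of finitely many rays, and we call the set of unsolvable vectors in $S^*$ the *gap*. First, every connected subset of $S^*$ that is not contained in one facet contains a solvable vector (Corollary 4.2).

Second, suppose that the underlying cone $K$ is polyhedral and that $S$ spans the space. For closed semialgebraic gaps, the facet property is then the only restriction, apart from the trivial solvability on $K^*$ (Theorem 5.2). The construction prescribes both $S$ and the gap and adds no variables. It also realizes every semialgebraic subcone of such a gap (Theorem 5.1). It does not bound the order of the tensor or make the tensor symmetric.

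Third, tensors obey a further sign condition (Theorem 5.4). It excludes a closed set with the facet property in dimension four, where $S$ does not span, and a non-closed one in dimension five, where $S$ does span. We know of no earlier description of the nonempty gaps of copositive tensors.

The normalization and degree arguments that we start from are standard [4, 5, 6]. Lemma 3.2 is a radial version of Motzkin's device for encoding inequalities by one equation in one more variable [9]. The principle behind Theorem 5.4, that degrees and fibre counts in algebraic families are governed by signs of polynomials, appears in [2, 10].

Section 2 fixes the notation, and Section 3 contains three lemmas. The existence theorem is proved in Section 4. Section 5 gives the construction and the sign obstruction, and Section 6 concludes.

## 2 The Model and Notation

Throughout, $m,n\ge2$, and $K\subset\mathbb R^n$ is a *proper* cone: closed, convex, pointed and with nonempty interior. For $M\subseteq \mathbb R^n$, put $M^*:=\{y\mid\langle y,x\rangle\ge0\ \ \forall x\in M\}$. A real tensor $\mathcal A=(a_{i_1\ldots i_m})$ of order $m$ and dimension $n$ defines the map
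$$F(x):=\mathcal Ax^{m-1},\qquad F_i(x)=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.$$
Every homogeneous polynomial map $\mathbb R^n\to\mathbb R^n$ of degree $m-1$ arises in this way. The problem ${\rm TCP}(K,q,\mathcal A)$ asks for $x$ with
$$x\in K,\qquad F(x)+q\in K^*,\qquad\langle x,F(x)+q\rangle=0.$$
Its solution set is ${\rm SOL}(q)$. We call $\mathcal A$ *copositive* if $\mathcal Ax^m:=\langle x,F(x)\rangle\ge0$ on $K$. We write
$$S_{\mathcal A}:={\rm SOL}(0),\qquad Q(\mathcal A):=\{q\mid{\rm SOL}(q)\ne\emptyset\},\qquad{\rm Gap}(\mathcal A):=S_{\mathcal A}^*\setminus Q(\mathcal A).$$

A *punctured cone* is a set of nonzero vectors that is invariant under multiplication by positive scalars. We call it *closed* if its union with $\{0\}$ is closed. The gap is a punctured cone. It misses $K^*$, because $x=0$ is a solution for $q\in K^*$. If $K$ is semialgebraic, so is the gap, by the Tarski–Seidenberg theorem.

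A *form* is a homogeneous polynomial. A *regular function* on $\mathbb R^d$ is a quotient of polynomials whose denominator is positive everywhere. For $w\ne0$, its *direction* is $\hat w:=w/\|w\|$.

## 3 Definitions and Lemmas

**Definition 3.1.** A nonzero $s\in K$ is a *polyhedral point* if $K$ agrees with a polyhedral cone in a neighborhood of $s$.

All interior points of $K$ are polyhedral points. So are all nonzero points of a polyhedral cone.

Let $\Pi_K$ be the Euclidean projection onto $K$. The zeros of
$$\Phi_q(x):=x-\Pi_K\bigl(x-F(x)-q\bigr)$$
are the solutions of ${\rm TCP}(K,q,\mathcal A)$. Suppose that ${\rm SOL}(q)$ is bounded and misses the boundary of an open set $\Omega$. Then $\deg(\Phi_q,\Omega)$ denotes the Brouwer degree at $0$ on the intersection of $\Omega$ with a large ball. We use its usual properties [4, Section 2.1].

**Lemma 3.1.** *Let $\mathcal A$ be copositive and $S=S_{\mathcal A}$.*

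(i) *Suppose that $q_l\to q$, $x_l\in{\rm SOL}(q_l)$, $\|x_l\|\to\infty$ and $\hat x_l\to s$. Then $s\in S$ and $\langle q,s\rangle\le0$.*

(ii) *The sets ${\rm SOL}(q)$ are uniformly bounded for $q$ in a compact subset of $\operatorname{int}S^*$, and $\deg(\Phi_q,\mathbb R^n)=1$ for all $q\in\operatorname{int}S^*$.*

*Proof.* Divide $F(x_l)+q_l\in K^*$ by $\|x_l\|^{m-1}$ and the complementarity equation by $\|x_l\|^m$. In the limit we get $s\in S$. Moreover, $\langle q_l,x_l\rangle=-\mathcal Ax_l^m\le0$. This proves (i).

A vector of $\operatorname{int}S^*$ has positive inner product with every nonzero vector of $S$, so (i) gives the uniform bound. The degree is therefore constant on the convex set $\operatorname{int}S^*$, which contains $\operatorname{int}K^*$. For $q\in\operatorname{int}K^*$, copositivity gives ${\rm SOL}(q)=\{0\}$, and $\Phi_q(x)=x$ near $0$. Hence the degree is one. ∎

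The next lemma represents any semialgebraic set of directions by a small algebraic set.

**Lemma 3.2.** *Let $T\subset\mathbb R^d$ be a semialgebraic punctured cone and let $\rho>0$. There is a regular function $\psi\ge0$ whose zero set $Z$ contains $0$, lies in $\{\|w\|<\rho\}$, and satisfies*
$$T=\{tw\mid t>0,\ w\in Z\setminus\{0\}\}.$$

*Proof.* For $T=\emptyset$, take $\psi=\|w\|^2$. Far out on a ray, the sign of a polynomial is determined by the signs of its homogeneous components. Hence $T$ is a finite union of sets $\{f=0,\ g_1>0,\ldots,g_r>0\}$. Here the $g_j$ are forms of positive degree, $g_1=\|w\|^2$, and $f$ is a possibly empty sum of squares of forms of positive degree. By taking products, we may assume that $T$ is one such set.

Put $b_j:=g_j/(2+2g_j^2)$, so that $|b_j|\le1/4$. Fix an integer $a>\sum_j\deg g_j$ and a number $\lambda>3\rho^{-2a}$. Define
$$\beta_1:=(b_1\cdots b_r)^2,\quad\alpha_1:=\lambda\|w\|^{2a}-2\beta_1,\quad\beta_{j+1}:=b_j\beta_j^2,\quad\alpha_{j+1}:=\alpha_j^2-2\beta_{j+1},$$
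and set $\psi:=f^2+\alpha_{r+1}^2$.

Where $\beta_1=0$, we have $\alpha_{r+1}=(\lambda\|w\|^{2a})^{2^r}$, so the only zero of $\psi$ there is $w=0$. Where $\beta_1\ne0$, the quotients $y_j:=\alpha_j/\beta_j$ satisfy
$$y_j^2=b_j(2+y_{j+1}).$$
At a nonzero zero of $\psi$ we have $y_{r+1}=0$. Downward induction then gives $b_j>0$ and $|y_j|\le1$ for all $j$. Thus $w\in T$. Also $\lambda\|w\|^{2a}=(2+y_1)\beta_1\le3$, so $\|w\|<\rho$.

Conversely, let $w\in T$. On the ray $\{tw\mid t>0\}$, define continuous functions $\bar y_{r+1}:=0$ and $\bar y_j:=\sqrt{b_j(2+\bar y_{j+1})}\in[0,1]$. The function $y_1(tw)$ tends to $-2$ as $t\to0$ and to $+\infty$ as $t\to\infty$. So $y_1=\bar y_1$ at some point of the ray. At that point $y_j=\bar y_j$ for all $j$, and hence $\psi=0$. ∎

**Lemma 3.3.** *Let $B\subset\mathbb R^d$ be compact, let $\Psi_1,\ldots,\Psi_k\ge0$ be regular functions with pairwise disjoint zero sets, and put $\Psi:=\prod_i\Psi_i$. Let $f_0$ be continuous on $B$ and, for each $i$, agree with a regular function $f_i$ on a neighborhood in $B$ of $B\cap\Psi_i^{-1}(0)$. Then for every $\eta>0$ there is a regular function $f$ with $|f-f_0|\le\eta\Psi$ on $B$.*

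*Proof.* The function $\Theta:=\sum_i\prod_{j\ne i}\Psi_j$ is positive. Put $\omega_i:=\Theta^{-1}\prod_{j\ne i}\Psi_j$ and $f_*:=\sum_i\omega_if_i$. Near $B\cap\Psi_i^{-1}(0)$,
$$f_0-f_*=\sum_{j\ne i}\omega_j(f_i-f_j)=\Psi\sum_{j\ne i}\frac{f_i-f_j}{\Theta\Psi_j}.$$
Hence $f_0-f_*=\Psi g$ with $g$ continuous on $B$. Take $f:=f_*+\Psi\tilde g$, where $\tilde g$ is a polynomial within $\eta$ of $g$ on $B$. ∎

## 4 Existence of Solutions

As vectors of $\operatorname{int}S^*$ approach the gap, their solutions escape to infinity along $S$. We record how much of the total degree escapes along each part of $S$.

**Theorem 4.1.** *Let $\mathcal A$ be copositive, and let $S=S_{\mathcal A}$ be the union of closed cones $S_1,\ldots,S_k$ that pairwise meet only at $0$. There are locally constant functions $\kappa_i:{\rm Gap}(\mathcal A)\to\mathbb Z$ with $\sum_i\kappa_i=1$ and the following property. If $\kappa_i(q)\ne0$, then there are $q_l\in\operatorname{int}S^*$, nonzero $x_l\in{\rm SOL}(q_l)$ and a unit vector $s\in S_i$ such that*
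$$q_l\to q,\qquad\hat x_l\to s,\qquad\langle q,s\rangle=0.$$

*Proof.* Choose pairwise disjoint open punctured cones $\Omega_i\supseteq S_i\setminus\{0\}$, and let $q\in{\rm Gap}(\mathcal A)$. If $q_l\to q$ and $x_l\in{\rm SOL}(q_l)$, then $\|x_l\|\to\infty$, since a cluster point would belong to ${\rm SOL}(q)$. By Lemma 3.1(i), there is therefore an open ball $O_q$ about $q$ such that
$${\rm SOL}(q')\subset\Omega_1\cup\cdots\cup\Omega_k\qquad\text{for all }q'\in O_q.$$
None of these solutions lies on the boundary of any $\Omega_i$. By Lemma 3.1(ii) and homotopy invariance, $\deg(\Phi_{q'},\Omega_i)$ is constant on the nonempty convex set $O_q\cap\operatorname{int}S^*$. Call this constant $\kappa_i(q)$. Additivity of the degree gives $\sum_i\kappa_i(q)=1$.

If $\tilde q\in O_q\cap{\rm Gap}(\mathcal A)$, then $O_q\cap O_{\tilde q}$ meets $\operatorname{int}S^*$. Hence $\kappa_i(\tilde q)=\kappa_i(q)$.

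Finally, let $\kappa_i(q)\ne0$ and take $q_l\to q$ in $O_q\cap\operatorname{int}S^*$. There are solutions $x_l\in\Omega_i$. Along a subsequence, $\hat x_l\to s\in S\cap\operatorname{cl}\Omega_i\subseteq S_i$, with $\langle q,s\rangle\le0$. Equality holds because $q\in S^*$. ∎

**Corollary 4.2.** *Let $\mathcal A$ be copositive, and let $S=S_{\mathcal A}$ be a finite union of rays. Then every connected component of ${\rm Gap}(\mathcal A)$ lies in one facet of $S^*$. Moreover, every point in a face of $S^*$ of codimension at least two is a limit of solvable vectors in $\partial S^*$.*

*Proof.* Apply Theorem 4.1 to the rays $S_i=\mathbb R_+s_i$. On a component of the gap, some $\kappa_i$ is a nonzero constant. The component then lies in the proper face $S^*\cap s_i^\perp$, and hence in a facet. A point of a face of codimension at least two has arbitrarily small connected neighborhoods in $\partial S^*$. None of them lies in one facet, so each contains a solvable vector. ∎

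## 5 Prescribed Gaps and a Sign Obstruction

### 5.1 Tensors with a prescribed gap

**Theorem 5.1.** *Let $s_1,\ldots,s_k$, $k\ge1$, be polyhedral points of $K$ on distinct rays, and put $S:=\bigcup_i\mathbb R_+s_i$. Let $X_1,\ldots,X_k$ be pairwise disjoint closed punctured cones, possibly empty, such that*

(a) $X_i\subseteq(S^*\cap s_i^\perp)\setminus K^*$ *for all $i$;*

(b) $X_i\cap(-X_j)=\emptyset$ *whenever $j\ne i$ and $s_i\in\operatorname{int}K$.*

*Let $X$ be any semialgebraic punctured cone contained in $\widetilde X:=\bigcup_iX_i$. Then, for all sufficiently large $m$, there is a copositive tensor $\mathcal A$ of order $m$ and dimension $n$ such that*
$$S_{\mathcal A}=S,\qquad{\rm Gap}(\mathcal A)=X,\qquad\mathcal Ax^m>0\ \text{ on }K\setminus S.$$

*Proof.* We first build a continuous map in which the solutions for interior vectors near $X_i$ are led to $s_i$ through disjoint tubes. Near $s_i$, Lemma 3.2 inserts solutions for the vectors outside $X$. Lemma 3.3 then makes the map algebraic.

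**Step 0: coordinates.** Put $d:=n-1$. After an orthogonal change of variables and a rescaling of the $s_i$, we have $K=\mathbb R_+(\{1\}\times B)$ for a convex body $B\subset\mathbb R^d$, and $s_i=(1,p_i)$. Let $h_B$ be the support function of $B$, and let $N(u)$ be its outer normal cone at $u$. Put
$$h(v):=\max_i\langle v,p_i\rangle,\qquad\mu_i(v):=h(v)-\langle v,p_i\rangle\ge0.$$
A vector $(c,-v)$ lies in $S^*$ exactly when $c\ge h(v)$, and in $K^*$ exactly when $c\ge h_B(v)$. The map $v\mapsto(h(v),-v)$ identifies $\mathbb R^d$ with $\partial S^*$. Let $Y_i$, $Y$ and $Y_0$ be the preimages of $X_i$, $\widetilde X$ and $X$. By (a), $\mu_i=0$ on $Y_i$ and $h<h_B$ on $Y$.

Given $V:B\to\mathbb R^d$ and $\tau:B\to\mathbb R$, define
$$q(u,\nu):=\bigl(\langle V(u)+\nu,u\rangle-\tau(u),\ -V(u)-\nu\bigr),\qquad z_i(u):=\langle V(u),u-p_i\rangle-\tau(u).$$
For every $i$,
$$\langle s_i,q(u,\nu)\rangle=z_i(u)+\langle\nu,u-p_i\rangle,\tag{5.1}$$
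$$q(u,0)\in\widetilde X\cup\{0\}\iff V(u)\in Y\cup\{0\}\ \text{ and }\ z_i(u)=\mu_i(V(u)).\tag{5.2}$$

Suppose that $V$ and $\tau$ are regular, with common denominator $\sigma>0$. For all large $m$, the formula
$$F(t,tu):=t^{m-1}\sigma(u)\bigl(\tau(u)-\langle V(u),u\rangle,\ V(u)\bigr)\tag{5.3}$$
defines a homogeneous polynomial map. Its tensor satisfies $\mathcal A(1,u)^m=\sigma(u)\tau(u)$. The vectors of $K^*$ orthogonal to $(1,u)$ are $(\langle\nu,u\rangle,-\nu)$ with $\nu\in N(u)$. Consequently, *the TCP has a nonzero solution on the ray through $(1,u)$ exactly when $q$ is a positive multiple of some $q(u,\nu)$ with $\nu\in N(u)$.*

**Step 1: disjoint tubes.** Approximate $B$ from inside by a smooth, strictly convex body $B'\subset\operatorname{int}B$. Choose it so that its support function $h'$ satisfies $h'>h$ on $Y$, and so that $\operatorname{int}B'$ contains every $p_i\in\operatorname{int}B$. For a unit vector $v$, let $b(v)\in\partial B'$ be the point with outer normal $v$. For $u\in\partial B$, let $a(u)$ be the direction of $u-\Pi_{B'}(u)$. Then
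$$\langle a(u),u\rangle>h'(a(u))\qquad(u\in\partial B).\tag{5.4}$$

Let $\Sigma_i$ be the set of unit vectors $v$ with $h'(v)>\langle v,p_i\rangle$. For $v\in\Sigma_i$, put
$$c_i(t,v):=\begin{cases}(1-t)p_i+t\,b(v),&0\le t\le1,\\ b(v)+(t-1)v,&t\ge1.\end{cases}$$
Let $M(t):=(1-t)p_i+tB'$ for $0<t\le1$, and let $M(t)$ be the closed $(t-1)$-neighborhood of $B'$ for $t\ge1$. These bodies are smooth. The point $c_i(t,v)$ maximizes $\langle v,\cdot\rangle$ on $M(t)$, and the maximum increases strictly with $t$.

Suppose that $c_i(t,v)=c_i(t',v')$ with $t,t'>0$. This point belongs to both $M(t)$ and $M(t')$, so $t\le t'\le t$. Smoothness then gives $v=v'$. By invariance of domain, $c_i$ is an open embedding of $(0,\infty)\times\Sigma_i$. On its image define the continuous field $a_i(c_i(t,v)):=v$. It satisfies $\langle a_i(u),u-p_i\rangle>0$.

For unit vectors $v\in Y_i$ and $v'\in Y_j$, the same argument applies with $p_i$ replaced by $\operatorname{conv}\{p_1,\ldots,p_k\}$ in the definition of $M(t)$. It shows that $c_i(t,v)\ne c_j(t',v')$ for $i\ne j$ and $t,t'>0$. Also $c_i(t,v)\ne p_j$, because $\langle v,c_i(t,v)\rangle>h(v)$.

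Only bounded $t$ give points of $B$. By compactness, the unit vectors of $Y_i$ therefore have an open neighborhood $W_i$ in the sphere such that the sets $\operatorname{cl}W_i\subset\Sigma_i$ are pairwise disjoint, and so are the compact sets
$$R_i:=\{p_i\}\cup\bigl(B\cap a_i^{-1}(\operatorname{cl}W_i)\bigr).$$
The set $O_i:=B\cap a_i^{-1}(W_i)$ is open in $B$. Since $c_i(t,v)\in\operatorname{int}B$ for $0<t\le1$, we have
$$a_i=a\ \text{ on }(R_i\setminus\{p_i\})\cap\partial B,\qquad O_i\cap\partial B=a^{-1}(W_i).\tag{5.5}$$

Let $U_i(r)$ be the closed ball of radius $r$ about $p_i$. In these balls we always write $w=u-p_i$. Choose $\rho\in(0,1)$ so small that the following hold.

- The balls $U_i(3\rho)$ are pairwise disjoint, and $U_i(3\rho)$ misses $R_j$ for $j\ne i$.
- In $U_i(4\rho)$, the body $B$ agrees with $p_i+T_i$, where $T_i$ is a polyhedral cone.
- We have $3\rho<h'(v)-\langle v,p_i\rangle$ for $v\in\operatorname{cl}W_i$.
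- If $p_i\in\operatorname{int}B$, then $U_i(3\rho)\subset\operatorname{int}B'$.
- If $p_i\in\partial B$, then $\langle a(u),p_i\rangle>h'(a(u))$ on $\partial B\cap U_i(3\rho)$. This is possible by (5.4).

The second condition implies
$$\langle\nu,u-p_i\rangle=0\qquad\bigl(u\in B\cap U_i(3\rho),\ \nu\in N(u)\bigr).\tag{5.6}$$
The third implies that, within $U_i(3\rho)$, the sets $R_i$ and $O_i$ are conical with vertex $p_i$, their directions lie in $\operatorname{int}T_i$, and $a_i$ depends only on $\hat w$ on these sets.

If $p_i\in\operatorname{int}B$, we make one adjustment. In this case $a_i$ is defined on all of $\mathbb R^d\setminus\{p_i\}$. Inside $U_i(3\rho)$, replace it continuously by the direction of a convex combination of $a_i$ and $\hat w$, so that $a_i=\hat w$ on $U_i(2\rho)\setminus\{p_i\}$. Redefine $R_i$ and $O_i$ by the same formulas. The inequality $\langle a_i,w\rangle>0$, the disjointness and (5.5) persist, as does the conical structure in $U_i(2\rho)$.

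Finally, put $\Lambda:=\partial B\setminus\bigcup_i\operatorname{int}U_i(3\rho)$.

**Step 2: the field $V_0$.** We construct a continuous map $V_0:B\to\mathbb R^d$ with three properties.

- **(V1)** On $R_i\setminus\{p_i\}$, we have $\langle V_0(u),u-p_i\rangle>0$. On this set, $V_0(u)\in Y$ implies $V_0(u)\in Y_i$ and $u\in O_i$.
- **(V2)** On $\Lambda$, the vector $V_0(u)$ is a positive multiple of $a(u)$.
- **(V3)** On $B\cap U_i(\rho)$, we have $V_0(u)=G_i(w)$, where $G_i$ is a homogeneous polynomial map of odd degree $r_i$ with $\langle G_i(w),w\rangle>0$ for $w\ne0$. If $p_i\in\operatorname{int}B$, then $G_i(w)=w$.

First choose an odd continuous map $g_i$ on the unit sphere such that $\langle g_i(\hat w),\hat w\rangle>0$ everywhere and $g_i(\hat w)=a_i(u)$ on $(R_i\setminus\{p_i\})\cap U_i(2\rho)$. For interior $p_i$, take the identity. For boundary $p_i$, the prescribed directions form a compact subset of $\operatorname{int}T_i$, which contains no antipodal pair. Extend $a_i$ oddly to the opposite directions, and then to the sphere by Tietze's theorem. Blend the extension with the identity outside a small neighborhood of these directions, and take the odd part.

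By (5.5), the maps $a_i$ on $R_i$, $a$ on $\Lambda$, and $g_i(\hat w)$ on $B\cap U_i(2\rho)$ agree on their overlaps. Extend them to a continuous map on $B\setminus\{p_1,\ldots,p_k\}$. This map satisfies (V1) and (V2). By compactness and the conical structure at $p_i$, property (V1) survives small uniform perturbations.

Approximate $g_i$ on the sphere by an odd polynomial map $G_i$, made homogeneous with powers of $\|w\|^2$. For interior $p_i$, keep the identity. Add $\chi(\|w\|)(G_i(\hat w)-g_i(\hat w))$ to our map, where $\chi$ is a continuous cutoff equal to $1$ on $[0,\rho]$ and to $0$ on $[2\rho,\infty)$. Then multiply by a positive continuous function that equals $\|w\|^{r_i}$ on $U_i(\rho)\setminus\{p_i\}$. With $V_0(p_i):=0$, this gives $V_0$.

Define
$$E:=\{u\in B\setminus\{p_1,\ldots,p_k\}\mid V_0(u)\in Y\cup\{0\}\},\qquad E^+:=E\cap\bigcup_iO_i,\qquad E^-:=E\setminus E^+.$$
By (V1), $E^+=E\cap\bigcup_iR_i$. Thus both $E^+$ and $E^-$ are closed in $B\setminus\{p_1,\ldots,p_k\}$. By (V2) and (5.5), $E^-\cap\Lambda=\emptyset$. Also, $E^+$ misses $\partial B\cap U_i(3\rho)$.

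**Step 3: the function $\tau_0$.** In the punctured ball $U_i(\rho)\setminus\{p_i\}$, let $\Gamma_i^+$ be the set of directions $\hat w$ of the points of $E^+$. Let $\Gamma_i^-$ be the set of directions of the points of
$$\partial B\ \cup\ \{u\in E^-\mid\mu_i(V_0(u))=0\}.$$
These are disjoint compact sets.

We claim that $\Gamma_i^+\cap(-\Gamma_i^-)=\emptyset$. For boundary $p_i$, this follows from $\Gamma_i^+\subset\operatorname{int}T_i$ and $\Gamma_i^-\subset T_i\ne\mathbb R^d$. For interior $p_i$, a common vector $v$ would satisfy $v\in Y_i$, $-v\in Y_j$ for some $j\ne i$, and $\mu_i(-v)=0$. Then $(\langle v,p_i\rangle,-v)\in X_i\cap(-X_j)$, contrary to (b).

By the claim and the Weierstrass theorem, there is a form $\varphi_i$ of even degree $D_i>r_i$ that is positive on $\Gamma_i^+$ and negative on $\Gamma_i^-$. Choose $\delta>0$ such that $\varphi_i<-\delta$ on $\Gamma_i^-$ and the following holds:

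> **(L)** If $\hat w\in T_i$ is a unit vector, $v\in Y$, $\|v-G_i(\hat w)\|\le\delta$ and $\mu_i(v)\le\delta$, then either $\varphi_i(\hat w)<-\delta$, or $\varphi_i(\hat w)>\delta$ and $v\in Y_i$.

Such a $\delta$ exists by compactness. Indeed, a limit of counterexamples as $\delta\to0$ would have $G_i(\hat w)\in Y$ and $\mu_i(G_i(\hat w))=0$, so $\hat w\in\Gamma_i^-\cup\Gamma_i^+$. Near $\Gamma_i^-$ the first alternative holds. Near $\Gamma_i^+$ the second holds, because $G_i(\Gamma_i^+)\subset Y_i$.

Apply Lemma 3.2, with radius $\rho/2$, to the semialgebraic punctured cone
$$T_i':=\{w\in\operatorname{int}T_i\mid w\ne0,\ G_i(w)\notin Y_0\}.$$
We obtain a function $\psi_i$ with zero set $Z_i$. Put
$$\tau_i(u):=\langle G_i(w),w\rangle-\varepsilon\psi_i(w)\varphi_i(w),$$
where $\varepsilon>0$ is so small that, on $U_i(\rho)$,
$$\varepsilon\psi_i(w)|\varphi_i(w)|\le\tfrac12\min\bigl\{\langle G_i(w),w\rangle,\ \delta\|w\|^{r_i}\bigr\}.\tag{5.7}$$

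Let $B_0:=B\setminus\bigcup_i\operatorname{int}U_i(\rho/2)$, and put
$$\gamma(u):=\langle V_0(u),u\rangle-h(V_0(u))=\langle V_0(u),u-p_i\rangle-\mu_i(V_0(u)).$$
We seek a continuous function $\tau_0$ on $B$ that equals $\tau_i$ on $B\cap U_i(\rho/2)$ and satisfies these bounds on $B_0$:

- **(T1)** $\tau_0>0$.
- **(T2)** $\tau_0<\gamma$ on $E^+$, and $\tau_0>\gamma$ on $E^-$.
- **(T3)** $\tau_0(u)>\langle V_0(u),u-p_i\rangle$ on $\partial B\cap U_i(3\rho)$.
- **(T4)** $\tau_0(u)<\langle V_0(u),u\rangle-h'(V_0(u))$ on $\Lambda$.

The bounds are compatible at each point. The two upper bounds are positive, by (V1), (V2) and (5.4). The only other place where an upper and a lower bound both apply is $\Lambda\cap U_i(3\rho)$. There (T3) and (T4) are compatible by the last condition on $\rho$.

Next, $\tau_i$ satisfies the bounds on $B_0\cap U_i(\rho)$, where $\psi_i>0$. Condition (T1) follows from (5.7), and (T4) is vacuous. The signs of $\varphi_i$ give (T3) and the bound on $E^+$. On $E^-$ we need $\varepsilon\psi_i(w)\varphi_i(w)<\mu_i(G_i(w))$. If $\mu_i(G_i(\hat w))>\delta$, this follows from (5.7). Otherwise apply (L) with $v=G_i(\hat w)$. Its second alternative would put $\hat w$ in $\Gamma_i^-$ with $\varphi_i(\hat w)>0$, which is impossible. So $\varphi_i(w)<0$, and the bound follows.

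Each bound is a strict inequality with a continuous function on a closed subset of $B_0$. A constant that is admissible at one point is therefore admissible nearby. A partition of unity combines these constants and the $\tau_i$ into the required $\tau_0$.

**Step 4: passage to a tensor.** Apply Lemma 3.3 to $\tau_0$ and to the components of $V_0$, with $\Psi_i(u):=\|u-p_i\|^{D_i}\psi_i(u-p_i)$. We obtain regular $V$ and $\tau$. On $B\cap U_i(\rho/2)$ they satisfy
$$V(u)=G_i(w)+\psi_i(w)\|w\|^{D_i}O(\eta),\qquad z_i(u)=\psi_i(w)\|w\|^{D_i}\bigl(\varepsilon\varphi_i(\hat w)+O(\eta)\bigr),\tag{5.8}$$
with constants independent of $u$ and $\eta$. For sufficiently small $\eta$ we have:

- **(P1)** $V(p_i)=0$ and $\tau(p_i)=0$ for all $i$, and $\tau>0$ elsewhere on $B$.
- **(P2)** $q(u,0)\notin\widetilde X\cup\{0\}$ for $u\in B_0$.
- **(P3)** $z_i<0$ on $(\partial B\cap U_i(3\rho))\setminus\{p_i\}$.
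- **(P4)** $\langle V(u),u\rangle-\tau(u)>h'(V(u))$ on $\Lambda$.

Indeed, on the compact set $B_0$ these are open conditions, and $(V_0,\tau_0)$ satisfies them by (T1)–(T4) and (5.2). In $U_i(\rho/2)$, property (P1) follows from (5.7) and $D_i\ge r_i+1$. Property (P3) follows there from (5.8), since $\psi_i(w)>0$ and $\varphi_i(\hat w)<-\delta$ for $0\ne w\in\partial T_i$.

By (5.7) and (5.8), we may also require:

- **(P5)** For $u\in B\cap U_i(\rho/2)$ with $u\ne p_i$, both $\|V(u)-G_i(w)\|$ and $|z_i(u)|$ are at most $\delta\|w\|^{r_i}$. If $\psi_i(w)>0$ and $|\varphi_i(\hat w)|>\delta$, then $z_i(u)$ has the sign of $\varphi_i(\hat w)$.

Let $\mathcal A$ be given by (5.3). By (P1), $F$ vanishes on $S$ and $\mathcal Ax^m>0$ on $K\setminus S$. Hence $\mathcal A$ is copositive and $S_{\mathcal A}=S$.

**Step 5: every vector of $X$ is unsolvable.** Since $X\cap K^*=\emptyset$, it suffices to exclude $q(u,\nu)=(h(v),-v)\in X$, where $u\in B$, $\nu\in N(u)$ and $v=V(u)+\nu$.

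If $u=p_i$, then $q(u,\nu)\in K^*$, which is impossible. If $u\in\Lambda$, then (P4) and $\langle\nu,u\rangle=h_B(\nu)\ge h'(\nu)$ give
$$h(v)>h'(V(u))+h'(\nu)\ge h'(v).$$
This contradicts $v\in Y$. At any other point of $\partial B$, (5.1), (5.6) and (P3) give $q(u,\nu)\notin S^*$.

Thus $u\in\operatorname{int}B$ and $\nu=0$. By (P2), $u\in U_i(\rho/2)$ for some $i$. If $\psi_i(w)=0$, then $w\in T_i'$ and $v=G_i(w)\notin Y_0$, a contradiction. So $\psi_i(w)>0$.

By (5.2), $z_i(u)=\mu_i(v)$. Property (P5) lets us apply (L) to $v/\|w\|^{r_i}$. We find that either $z_i(u)<0$, or $z_i(u)>0$ and $v\in Y_i$. Both contradict $z_i(u)=\mu_i(v)$. Hence $X\subseteq{\rm Gap}(\mathcal A)$.

**Step 6: every other vector of $S^*$ is solvable.** Let $q\in{\rm Gap}(\mathcal A)$. By Theorem 4.1, there is an index $i$ such that $q=(\langle v,p_i\rangle,-v)$ with $v\ne0$. The theorem also gives vectors
$$\lambda_l\,q(u_l,\nu_l)\in\operatorname{int}S^*,\qquad\lambda_l>0,\quad\nu_l\in N(u_l),$$
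that converge to $q$ while $u_l\to p_i$. For large $l$, (5.1) and (5.6) give $z_i(u_l)>0$. So $u_l\ne p_i$, and (P3) gives $u_l\in\operatorname{int}B$ and $\nu_l=0$.

Pass to a subsequence along which the directions of $u_l-p_i$ converge to some $\hat w\in T_i$. By (5.8) and (P5), $\varphi_i(\hat w)\ge-\delta$. Hence $\hat w\notin\Gamma_i^-$, and so $\hat w\in\operatorname{int}T_i$. By (5.8),
$$V(u_l)/\|u_l-p_i\|^{r_i}\to G_i(\hat w)\ne0.$$
Thus $v$ is a positive multiple of $G_i(\hat w)$.

Suppose that $q\notin X$. Then $\hat w\in T_i'$, so a positive multiple $w$ of $\hat w$ lies in $Z_i$. At $u=p_i+w\in B$, (5.8) gives $V(u)=G_i(w)$ and $z_i(u)=0$. Therefore
$$q(u,0)=\bigl(\langle G_i(w),p_i\rangle,\,-G_i(w)\bigr)$$
is a positive multiple of $q$. This makes $q$ solvable, a contradiction. Hence ${\rm Gap}(\mathcal A)=X$. ∎

The construction matches the necessary condition of Section 4, which gives our main result.

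**Theorem 5.2.** *Let $S\ne\{0\}$ be a finite union of rays through polyhedral points of $K$, and let $X$ be a closed semialgebraic punctured cone. Assume that $S$ spans $\mathbb R^n$, or that $S\subseteq\partial K$, or that $X\cap(-X)=\emptyset$. Then the following are equivalent.*

(i) *Some copositive tensor $\mathcal A$ of dimension $n$ has $S_{\mathcal A}=S$ and ${\rm Gap}(\mathcal A)=X$.*

(ii) *$X\cap K^*=\emptyset$, and every connected component of $X$ lies in one facet of $S^*$.*

*Proof.* Corollary 4.2 gives (i)⇒(ii). Conversely, $X$ has finitely many components, each of which is a closed punctured cone. Every facet of $S^*$ has the form $S^*\cap s_i^\perp$. Assign each component to one such facet containing it, and let $X_i$ be the union of the components assigned to $i$. Condition (a) of Theorem 5.1 holds. If $S$ spans $\mathbb R^n$, then $S^*$ is pointed, so $X\cap(-X)=\emptyset$. Thus each of the three assumptions implies (b). ∎

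For one interior ray, closedness is not needed.

**Corollary 5.3.** *Let $s\in\operatorname{int}K$. Every semialgebraic punctured cone in $s^\perp$ is the gap of a copositive tensor of dimension $n$ with $S_{\mathcal A}=\mathbb R_+s$.*

*Proof.* Apply Theorem 5.1 with $k=1$ and $X_1=s^\perp\setminus\{0\}$. ∎

**Remark 5.1.** Take $K=\mathbb R^n_+$ and $X=s^\perp\setminus\{0\}$ in Corollary 5.3. Then every nonzero boundary vector of $S^*$ is unsolvable. All proper principal subtensors are strictly copositive, because $\mathcal Ax^m>0$ on $\partial K\setminus\{0\}$. By [11, Lemma 3.1 and Property 3.3], all but one of the $2^n$ complementary cones are closed. So the failure of a single closedness condition in [11, Theorem 4.1] can destroy solvability on the whole punctured boundary.

### 5.2 A sign obstruction

Theorem 4.1 used only continuity, homogeneity and copositivity. The next result uses that $F$ is polynomial.

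**Theorem 5.4.** *In Theorem 4.1, suppose that $S_1=\mathbb R_+s$ with $s\in\operatorname{int}K$. For every linear subspace $L\subseteq\mathbb R^n$ there is a nonzero form $P$ on $L$ such that*
$$(-1)^{\kappa_1(q)}P(q)\ge0\qquad\text{for all }q\in L\cap{\rm Gap}(\mathcal A).$$

*Proof.* Use orthogonal coordinates $x=(t,u)$ with $s=(1,0)$. Choose $\theta\in(0,1)$ such that
$$\{t>0,\ \|u\|\le\theta t\}\subset\Omega_1\cap\operatorname{int}K.$$
Every zero of $F$ in $K$ belongs to $S$. Thus, for $\|u\|\le\theta$, the map $F(1,u)$ vanishes only at $u=0$. The Łojasiewicz inequality [1, Corollary 2.6.7] gives an integer $N\ge1$ and $c>0$ with $\|u\|^N\le c\|F(1,u)\|$ on this ball. Put
$$g(t,u):=t^{2N-1}-\theta^{-2N}\bigl(\|u\|^{2N}+1\bigr).$$
If $g>0$, then $t>1$ and $\|u\|<\theta t$. So $\{g>0\}\subset\Omega_1\cap\operatorname{int}K$.

Let $q\in{\rm Gap}(\mathcal A)$, $q_l\to q$ and $x_l=(t_l,u_l)\in{\rm SOL}(q_l)\cap\Omega_1$. As in Theorem 4.1, $t_l\to\infty$ and $u_l/t_l\to0$. For large $l$ the point $x_l$ is interior to $K$, so $F(x_l)=-q_l$. Hence
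$$(\|u_l\|/t_l)^N\le c\|q_l\|\,t_l^{1-m}=O(1/t_l).$$
Therefore $\|u_l\|^{2N}=O(t_l^{2N-2})$, and $g(x_l)>0$ for large $l$.

It follows that, for $q'$ near $q$, the solutions in $\Omega_1$ are exactly the real points with $F(x)=-q'$ and $g(x)>0$. Let $\ell(q')$ be their number. Near these points $\Phi_{q'}=F+q'$. Thus $\kappa_1(q)\equiv\ell(q')\pmod2$ for every regular value $q'\in\operatorname{int}S^*$ of $-F$ that is close to $q$.

We next find a nonzero real polynomial $P_*$ whose sign is $(-1)^{\ell(q')}$ outside a proper algebraic set. If $F:\mathbb C^n\to\mathbb C^n$ is not dominant, take $P_*=1$. Otherwise $\mathbb R(x)$ is a finite extension of the field generated by the components of $-F$. The norm of $-g$ in this extension is a nonzero real rational function of $q'$, with generic value
$$\prod_{x\in\mathbb C^n,\ F(x)=-q'}\bigl(-g(x)\bigr).$$
Conjugate pairs of nonreal points contribute positive factors, so this value has sign $(-1)^{\ell(q')}$. Let $P_*$ be the product of the numerator and the denominator. By continuity, $(-1)^{\kappa_1(q)}P_*\ge0$ on a neighborhood of $q$ in $S^*$, for each $q\in{\rm Gap}(\mathcal A)$.

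Choose $e\in\operatorname{int}S^*$ with $P_*(e)\ne0$, and expand $P_*(q+\epsilon e)=\sum_j\epsilon^jP_j(q)$ for $q\in L$. Let $P_j$ be the first coefficient that does not vanish identically on $L$. Letting $\epsilon\downarrow0$ gives $(-1)^{\kappa_1(q)}P_j(q)\ge0$ on $L\cap{\rm Gap}(\mathcal A)$. Since $\kappa_1$ is constant on rays, the highest homogeneous component of $P_j$ satisfies the same inequality. ∎

In the following examples $K=\mathbb R^n_+$, the vectors $s_i$ are linearly independent and interior to $K$, and $S=\bigcup_i\mathbb R_+s_i$. Choose $b_1,b_2$ with
$$\langle s_2,b_1\rangle=\langle s_1,b_2\rangle=1$$
and with all other products $\langle s_i,b_j\rangle$ equal to zero. Put $L:=s_1^\perp\cap s_2^\perp$. Both examples satisfy condition (ii) of Theorem 5.2.

**Example 5.1** (the spanning condition cannot be omitted). Let $n=4$ and $k=2$, so that $L$ is a plane. Choose closed punctured sectors $I,J\subset L$ with nonempty interiors such that $I,-I,J,-J$ are pairwise disjoint. Put $H_1:=I\cup(-I)\cup J$, $H_2:=-J$, and
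$$X:=\bigcup_{i=1,2}\{w+\lambda b_i\mid w\in H_i,\ 0\le\lambda\le\|w\|\}.$$
This is a closed semialgebraic punctured cone.

Suppose that $X$ is the gap of a copositive tensor with $S_{\mathcal A}=S$. For $\lambda>0$, the vector $w+\lambda b_i$ is orthogonal to $s_i$ and to no other $s_j$. Theorem 4.1 therefore gives $\kappa_1=1$ on $H_1$ and $\kappa_1=0$ on $H_2$. By Theorem 5.4, some nonzero form on $L$ is nonpositive on $H_1$ and nonnegative on $H_2$. Its signs on $\pm I$ force its degree to be even, and its signs on $\pm J$ force it to be odd. So no such tensor exists.

**Example 5.2** (closedness cannot be omitted). Let $n=k=5$, so that $S$ spans $\mathbb R^5$. The numbers $\xi_j:=\langle s_j,q\rangle$, $j=3,4,5$, are coordinates on $L$. Put
$$L_+:=\{q\in L\mid\xi_3,\xi_4,\xi_5>0\},\quad H_1:=\{q\in L_+\mid\xi_3>\xi_5,\ \xi_4>\xi_5\},\quad H_2:=L_+\setminus\operatorname{cl}H_1,$$
and let $X:=(H_1+\mathbb R_+b_1)\cup(H_2+\mathbb R_+b_2)$. Neither piece meets the closure of the other, so each component of $X$ lies in a facet.

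If $X$ were the gap of a copositive tensor with $S_{\mathcal A}=S$, we would again obtain a nonzero form $P$ on $L$ that is nonpositive on $H_1$ and nonnegative on $H_2$. Inside $L_+$, this form changes sign across $\xi_3=\xi_5$ where $\xi_4>\xi_5$, and does not change sign there where $\xi_4<\xi_5$. The multiplicity of the factor $\xi_3-\xi_5$ in $P$ would be both odd and even. So no such tensor exists.

## 6 Conclusions

For a copositive tensor with finitely many homogeneous solution rays, part of Lemke's theorem survives on the boundary of $S^*$ without any closedness assumption: a connected set of unsolvable vectors stays within one facet. When $K$ is polyhedral and the rays span the space, this property and solvability on $K^*$ characterize the closed semialgebraic gaps. Every semialgebraic punctured subcone of such a gap is again a gap. Without closedness, or without the spanning condition, the sign obstruction of Theorem 5.4 excludes further sets. We have not classified the gaps in that generality, nor for symmetric tensors or tensors of a fixed order.

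## References

1. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
2. M. Coste, K. Kurdyka, Le discriminant d'un morphisme de variétés algébriques réelles, *Topology* 37 (1998), 393–399.
3. R.W. Cottle, J.-S. Pang, R.E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.
4. F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.
5. M.S. Gowda, Polynomial complementarity problems, arXiv:1609.05267.
6. M.S. Gowda, J.-S. Pang, Some existence results for multivalued complementarity problems, *Math. Oper. Res.* 17 (1992), 657–669.
7. M.S. Gowda, D. Sossa, Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, *Math. Program.* 177 (2019), 149–171.
8. V.T. Hieu, Solution maps of polynomial variational inequalities, arXiv:1807.00321.
9. T.S. Motzkin, The real solution set of a system of algebraic inequalities is the projection of a hypersurface in one more dimension, in: *Inequalities II*, Academic Press, 1970, 251–254.
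10. A. Parusiński, Z. Szafraniec, Algebraically constructible functions and signs of polynomials, *Manuscripta Math.* 93 (1997), 443–456.
11. W. Yu, C. Ling, H. He, On the properties of tensor complementarity problems, arXiv:1608.01735.
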